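# Permutation-Invariant Score-Based Prediction Needs Linearly Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor can be made invariant to node permutations in two ways: by maximizing a score whose potentials are shared across the graph, or by applying an invariant neural network. Herzig et al. (2018) showed that the second approach is universal when nodes can be hashed to distinct buckets. We ask the corresponding question for the first: how many labels, hidden ones included, does a pairwise score need in order to tell any two $n$-node graphs apart? This amounts to asking what their hashed matrix retains when the hash has collisions.

We prove that score maximization needs $\Theta(n)$ labels, even with exact inference and arbitrary potentials. The partition function needs $\Omega(\sqrt n)$ labels. Hence no fixed number of spin states determines all graphs, which answers a question of Markström. Finally, matching the separating power of $T$ network layers takes $\Theta(\min\{T\log\log n,\log n\})$ label bits per node, for every $T\ge 6$.

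## 1 Introduction

Many prediction problems ask for a label at every node of a graph, and the answer should not depend on how the nodes are numbered. Herzig et al. (2018) call such predictors *graph-permutation invariant* (GPI). They contrast two designs. A *score-based* model maximizes a sum of singleton and pairwise potentials, while a *black-box* model computes the labels directly.

Their main theorem gives a universal black-box architecture. Its proof assumes that node features identify the nodes, hashes each node to its own bucket, and writes each edge feature into a matrix indexed by buckets. Because the hash is perfect, the matrix contains the whole input.

The same matrix governs the score-based design. Regard a labeling with $L$ labels as a hash into $L$ buckets. The score of the labeling is then a linear function of the hashed matrix. A score-based model therefore sees its input only through imperfect hashes, although exact inference lets it examine all $L^n$ of them. Can this exhaustive search make up for the collisions, so that a few labels suffice to recognize any graph?

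We show that it cannot. Our contributions are:

a) A tight $\Theta(n)$ bound on the number of labels needed by score maximization.

b) Non-isomorphic graphs on $O(L^2)$ nodes that have the same partition function in every pairwise model with $L$ labels.

c) Matching bounds, up to a constant factor in label bits, for trading network layers against labels.

## 2 Score-Based Structured Prediction

An input $z$ has $n\ge2$ nodes, node features $z_i$ and edge features $z_{i,j}$ for $i\ne j$, all from finite alphabets. A simple graph is the case where $z_i$ is constant and $z_{i,j}=z_{j,i}\in\{0,1\}$. All our lower bounds use simple graphs.

An *$L$-label model* assigns to each $y\in[L]^n$ the score

$$
s(z,y)=\sum_i f(y_i,z_i)+\sum_{i\neq j} g(y_i,y_j,z_i,z_{i,j},z_j). \tag{1}
$$

The real-valued potentials $f,g$ are arbitrary. They may be deep networks, and they may depend on $n$. Pairs that are not adjacent also contribute to the score.

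The model predicts by finding a maximizer $y$ and reporting $o(y_k)$ at node $k$, for some output map $o$. Thus labels may include hidden states. A probabilistic model instead uses the distribution proportional to $e^{s(z,y)}$, whose normalizer $\sum_y e^{s(z,y)}$ is the *partition function*.

We compare these models with stacked black-box layers that use no node identifiers. Starting from $x_i=z_i$, a layer computes

$$
m_i=\sum_{j\ne i}\phi(x_i,z_{i,j},x_j),\qquad x_k\leftarrow\rho\Big(x_k,m_k,\sum_i\alpha(x_i,m_i)\Big).
$$

This is the form of Herzig et al., with $m_k$ also passed to $\rho$ so that a layer can break ties. Its power is described by color refinement (Xu et al., 2019; Morris et al., 2019):

$$
c_0(i)=z_i,\qquad c_{t+1}(i)=\big(c_t(i),\{\!\{(z_{i,j},c_t(j)):j\ne i\}\!\}\big).
$$

We call two inputs *$T$-separable* if their multisets of colors $c_T$ differ. These are exactly the pairs on which some $T$-layer network produces different multisets of outputs.

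## 3 Separating Graphs with Few Labels

We first define what a score can observe.

**Definition 1.** The *hashed matrix* $M(z,y)$ is the array that counts nodes $i$ by the value of $(y_i,z_i)$, and ordered pairs $i\ne j$ by the value of $(y_i,y_j,z_i,z_{i,j},z_j)$. Let $\mathcal M_L(z)$ be the multiset $\{\!\{M(z,y):y\in[L]^n\}\!\}$, and let $P_L(z)$ be its convex hull.

For a simple graph, $M(z,y)$ records the *histogram* of $y$, meaning the size of each bucket, and the numbers of edges and non-edges between buckets. The edge counts form the matrix in the proof of Herzig et al., with $y$ as the hash. Once the histogram is fixed, the non-edge counts are affine functions of the edge counts.

**Definition 2.** For non-isomorphic $n$-node inputs $z,z'$, let $L_{\max}(z,z')$ be the least $L$ for which some $L$-label model gives them different maximum scores. Define $L_{\rm sum}(z,z')$ in the same way for partition functions. Write $L_{\max}(n)$ and $L_{\rm sum}(n)$ for the largest values over all such pairs.

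### 3.1 Characterizing Separation

**Proposition 1.** *Two inputs have equal maximum scores in all $L$-label models if and only if $P_L(z)=P_L(z')$. In that case, every model has a maximizer on $z$ and a maximizer on $z'$ with the same histogram. The inputs have equal partition functions in all $L$-label models if and only if $\mathcal M_L(z)=\mathcal M_L(z')$.*

*Proof.* The scores (1) are exactly the linear functions of $M(z,y)$. A polytope is determined by the maxima of linear functions on it, which gives the first claim. If the polytopes agree, any vertex of the maximizing face is a hashed matrix of both inputs, and it determines the histogram. The last claim follows from the linear independence of the functions $\theta\mapsto e^{\langle\theta,M\rangle}$ for distinct $M$. ∎

In particular, $L_{\rm sum}\le L_{\max}$.

Separating by scores and separating by predictions differ by at most one label. Suppose the maximum scores satisfy $s^*(z)>c>s^*(z')$. Add a label $0$, give the all-zero labeling score $c$, and heavily penalize every pair with exactly one label $0$. The maximizers are then all-zero on $z'$ and contain no zero on $z$.

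Both lower bounds below use the following consequence of a collision.

**Lemma 1 (Switch).** *Let $u,v,u',v'$ be distinct nodes of a simple graph, with $uv,u'v'$ edges and $uv',u'v$ non-edges. If $y_u=y_{u'}$, then replacing $uv,u'v'$ by $uv',u'v$ leaves the hashed matrix unchanged.*

*Proof.* The edge $u'v$ has the same pair of labels as $uv$, and $uv'$ has the same pair as $u'v'$. ∎

### 3.2 Score Maximization

Fix $N$, and let $G_a$ be the disjoint union of $a$ *octagons* (8-cycles) and $2(N-a)$ *squares* (4-cycles). Each $G_a$ has $8N$ nodes.

**Theorem 1.** *The graphs $G_a$ with $6L\le a\le N-L$ all have the same polytope $P_L$. For every $n\ge2$,*

$$
n/64\;\le\;L_{\max}(n)\;\le\;n .
$$

*Proof.* Fix $a$ with $6L<a\le N-L$. We show that $P_L(G_{a-1})=P_L(G_a)$.

First, take a labeling of $G_{a-1}$. This graph has more than $L$ squares, so two nodes in different squares share a label. A switch at these nodes joins their squares into an octagon. By Lemma 1, every hashed matrix of $G_{a-1}$ is also a hashed matrix of $G_a$.

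Next, take a labeling $y$ of $G_a$. We will write $M(G_a,y)$ as the midpoint of two hashed matrices of $G_{a-1}$.

Number the nodes of each octagon $0,\dots,7$ in cyclic order. The *left fold* copies the labels of nodes $1,2,3$ onto nodes $7,6,5$, respectively. The *right fold* copies in the opposite direction. Each fold keeps one of the two paths from $0$ to $4$ and repeats it. Hence the octagon's histogram and edge counts are the averages of those of its two folds.

This averaging need not hold for non-edge counts, which depend quadratically on the histogram. We therefore fold several octagons so that the changes to the histogram cancel.

Choose $6L$ octagons. There are $64^L$ ways to fold each of them left or right. The resulting histogram is determined by the histogram of the $18L$ copied labels, for which the number of possibilities is

$$
\binom{19L-1}{L-1}\le\binom{19L}{L}\le(19e)^L<64^L .
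$$

So two different fold patterns $\sigma^+,\sigma^-$ give the same histogram. Let $J\neq\emptyset$ be the set of octagons on which they differ. Obtain $y^\pm$ from $y$ by folding only the octagons in $J$, as prescribed by $\sigma^\pm$.

The two patterns agree outside $J$, so $y^+$ and $y^-$ have the same histogram. The patterns are opposite on $J$, so the histograms of $y^+$ and $y^-$ average to that of $y$, and so do their edge counts. All three histograms are therefore equal, and the non-edge counts average as well:

$$
M(G_a,y)=\tfrac12M(G_a,y^+)+\tfrac12M(G_a,y^-). \tag{2}
$$

Now pick one octagon in $J$. Under either $y^+$ or $y^-$, its nodes $2$ and $6$ have the same label. Switch the edges $\{2,3\},\{6,7\}$ to $\{2,7\},\{6,3\}$. This splits the octagon into the squares $(0,1,2,7)$ and $(3,4,5,6)$. By Lemma 1, both matrices on the right of (2) belong to $\mathcal M_L(G_{a-1})$. The two polytopes are thus equal.

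For the lower bound on $L_{\max}(n)$, we may assume $n\ge64$. Set $L=\lfloor n/64\rfloor$ and $N=8L$, and pad $G_{6L}$ and $G_{7L}$ to $n$ nodes with isolated nodes. The argument above never changes these nodes, so $L_{\max}(n)\ge L+1$.

For the upper bound, fix $z$ and use labels $a,b\in[n]$ with

$$
f(a,\zeta)=\mathbb 1[\zeta=z_a],\qquad g(a,b,\cdot,\omega,\cdot)=\mathbb 1[a\ne b\text{ and }\omega=z_{a,b}].
$$

A labeling of $z'$ attains the largest possible score, $n^2$, exactly when it is an isomorphism onto $z$. ∎

**Extension to other scores.** Every step of the proof preserves the histogram. The graphs $G_a$ therefore remain inseparable if (1) is augmented with an arbitrary global function of the histogram. Models with potentials only on edges are a special case of (1). Computing the features with black-box layers that use no identifiers does not help either, since all nodes of all the $G_a$ receive the same state.

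### 3.3 Exact Marginals

The partition function does separate the graphs $G_a$: with two labels, the number of labelings that have no monochromatic edge is $2^{2N-a}$. To defeat it, we must match labelings one to one.

**Theorem 2.** *For every $L\ge1$ there are non-isomorphic simple graphs $H_0,H_1$, on the same set of at most $7(L+1)^2$ nodes, with $\mathcal M_L(H_0)=\mathcal M_L(H_1)$. Hence*

$$
\big\lfloor\sqrt{n/7}\big\rfloor\;\le\; L_{\rm sum}(n)\;\le\; n .
$$

The graphs contain $L+1$ hubs, two of which must collide. They differ in one parity bit, and any collision between hubs erases that bit. We state the construction with parameters for later use.

**Lemma 2.** *Let $m,k\ge2$ and $D\ge1$ satisfy $k^D\ge\binom m2$. There are simple graphs $H_0,H_1$ on*

$$
m+\binom{m+1}{2}+2k^D+2^k\,\frac{k^D-1}{k-1}+1 \tag{3}
$$

*nodes that are $(D+5)$-separable and satisfy $\mathcal M_L(H_0)=\mathcal M_L(H_1)$ for all $L<m$.*

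*Proof.* Create *hubs* $u_1,\dots,u_m$, and attach $i$ pendant nodes to $u_i$. Take a complete $k$-ary tree of height $D$. Assign a pair $i<j$ to each of its leaves so that every pair is used.

Each tree node $\tau$ contributes a *block* $V_\tau$ of graph nodes. Every node in a block has a parity, and $V_\tau^b$ denotes the nodes of parity $b$.

- For a leaf $\lambda$ with pair $i<j$, the block is $\{\lambda_0,\lambda_1\}$, where $\lambda_b$ has parity $b$. Add the edges $u_i\lambda_0$, $\lambda_0\lambda_1$ and $\lambda_1u_j$.
- For an internal node with children $\tau_1,\dots,\tau_k$, the block is a copy of $\{0,1\}^k$, and $x$ has parity $\sum_r x_r \bmod 2$. Join $x$ to every node of $V_{\tau_r}^{x_r}$, for each $r$.

Finally, add a *marker* node. In $H_b$, join it to every node of $V_{\rm root}^b$. The number of nodes is (3).

We first show that the graphs have the same hashed matrices. For a leaf $\lambda$ with pair $i<j$, define an involution $\gamma_\lambda$ of the nodes. It exchanges $\lambda_0$ and $\lambda_1$. In the block of each ancestor of $\lambda$, it flips the coordinate of the child that leads to $\lambda$. It fixes all other nodes.

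This map reverses parity in exactly the blocks on the path from $\lambda$ to the root. It therefore preserves all edges within and between blocks, and it maps the marker's edges in $H_0$ to its edges in $H_1$. The only other edges it changes are $u_i\lambda_0$ and $u_j\lambda_1$, which become $u_i\lambda_1$ and $u_j\lambda_0$. Thus $\gamma_\lambda$ is an isomorphism from $H_0$ to the graph obtained from $H_1$ by one switch at $u_i,u_j$. By Lemma 1,

$$
y_{u_i}=y_{u_j}\quad\Longrightarrow\quad M(H_0,y)=M(H_1,y\circ\gamma_\lambda). \tag{4}
$$

If $L<m$, then every $y$ gives two hubs the same label. Fix an order on the leaves, and let $\lambda(y)$ be the first leaf whose hubs share a label. Since each $\gamma_\lambda$ fixes the hubs, the map $y\mapsto y\circ\gamma_{\lambda(y)}$ leaves $\lambda(y)$ unchanged. It is therefore an involution on labelings. By (4), it matches $\mathcal M_L(H_0)$ with $\mathcal M_L(H_1)$.

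We next show that refinement separates the graphs. In both graphs, the color of a node determines the following information.

- **Round 1:** whether it is pendant, since all other nodes have degree at least two.
- **Round 2:** whether it is a hub, and its index, from its number of pendant neighbors.
- **Round 3:** whether it is in a leaf block, and the index of its hub. Leaf-block nodes are the non-pendant neighbors of hubs.
- **Round 4:** the parity of a leaf-block node, by comparing its hub index with that of its partner.
- **Round $4+h$, for $1\le h\le D$:** whether it is in a block of height $h$, and its parity.

For the last item, the nodes at height $h$ are the non-hubs that do not yet have a parity but have a neighbor that does. Such a node $x$ has equally many neighbors in each child block. So the fraction of those neighbors with parity $1$ is $\sum_r x_r/k$, which determines the parity of $x$.

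After round $D+4$, the marker is the only unclassified node. In round $D+5$ its color records the parity of its neighbors, which is $b$ in $H_b$. ∎

*Proof of Theorem 2.* Apply Lemma 2 with $m=L+1$, $k=2$, and the least $D\ge1$ such that $2^D\ge\binom m2$. Then $2^D\le m(m-1)$, so (3) is at most $7m^2$. Separable graphs are non-isomorphic. Adding isolated nodes affects neither part of the proof of Lemma 2, which gives the lower bound on $L_{\rm sum}(n)$. The upper bound follows from Theorem 1. ∎

### 3.4 Layers versus Labels

The graphs of Lemma 2 are separated by a black-box network, so it is natural to ask how many labels a layer is worth. Let $L_{\max}(n,T)$ and $L_{\rm sum}(n,T)$ be the largest values in Definition 2 over $T$-separable pairs.

**Theorem 3.** *For all sufficiently large $n$ and all $T\ge6$,*

$$
\min\Big\{\big\lfloor\tfrac13\log_2n\big\rfloor^{(T-5)/2},\;n^{1/5}\Big\}\le L_{\rm sum}(n,T)\le L_{\max}(n,T)\le\min\big\{5(\log_22n)^T,\;n\big\}.
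$$

*In particular, both $\log L_{\rm sum}(n,T)$ and $\log L_{\max}(n,T)$ are $\Theta(\min\{T\log\log n,\log n\})$. The upper bound holds for all $n\ge2$ and $T\ge0$.*

*Proof.* For the lower bound, let $k=\lfloor\frac13\log_2n\rfloor$, and let $D$ be the largest integer with $D\le T-5$ and $k^D\le\sqrt n$. Set $m=\lfloor k^{D/2}\rfloor+1$. Then $\binom m2\le(m-1)^2\le k^D$.

The graphs of Lemma 2 have $O(2^kk^D)=O(n^{5/6})$ nodes. Padding them with isolated nodes gives $L_{\rm sum}(n,T)\ge m>k^{D/2}$. Either $D=T-5$, or $k^D>\sqrt n/k$ and hence $k^{D/2}\ge n^{1/5}$.

For the upper bound, we build a small decision tree whose leaves contain different numbers of nodes from the two inputs. We then make its labeling the unique maximizer of a pairwise score. The full proof is in Section 7. ∎

**Implications of the theorems.** First, Theorem 1 shows that collisions cannot be offset by inference. In the worst case, maximization needs a constant fraction of the buckets of a perfect hash.

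Second, a black-box network can compute labels that exact inference cannot. The involution in Lemma 2 preserves both the score and the marker's label. In every $L$-label model, the marker therefore has the same marginal and the same optimal labels in $H_0$ and $H_1$. Yet a network with $O(\log L)$ layers and no identifiers labels it differently in the two graphs.

Third, hard inputs are rare. For almost all simple graphs, the colors $c_2$ are distinct (Babai et al., 1980), so the multiset of $c_3$ determines the graph. By Theorem 3, such a graph is separated from every non-isomorphic graph with $O(\log^3 n)$ labels.

## 4 Related Work

**Graph polynomials.** For a simple graph, $\mathcal M_L$ carries the same information as the homomorphism polynomial of order $L$, which contains the Ising and Potts partition functions with at most $L$ states (Garijo et al., 2011; Markström, 2014). Markström observed that $L=n$ determines the graph, and asked whether some fixed $L$ determines all graphs. His Problem 5.3 asks for the growth rate of $f(L)$, the smallest size of two non-isomorphic graphs with the same polynomial. Theorem 2 answers the first question negatively and gives $f(L)\le7(L+1)^2$. We know of no earlier proof that $f(L)$ is finite for every $L$.

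**Graph limits.** Hashed matrices and maximum scores are the quotients and ground-state energies of Borgs et al. (2012). For sparse graphs, unions of even cycles of different lengths are known to have asymptotically equal normalized quotients at fixed $L$ (Bollobás & Riordan, 2011; Borgs et al., 2017). Theorem 1 uses the same kind of graphs, but gives exact equality of the polytopes for $L$ linear in $n$.

Carbonnel et al. (2022) characterize the structures that have the same optimum for all potentials placed on their edges. Without potentials on non-edges, distinct graphs can agree for every $L$. The model (1) can also constrain the histogram, and this is the obstacle that our proof has to overcome.

**Networks with identifiers.** Node identifiers make message passing universal (Abboud et al., 2021). Nerem et al. (2026) prove lower bounds on the number of trials needed when identifiers are drawn from a small palette. They use parity gadgets through which one local coincidence hides a global difference, and Lemma 2 follows the same principle. Their coincidences occur with high probability. Ours occurs in every labeling, as exact equality of partition functions requires.

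**Techniques.** The parity gadget is a variant of the one of Cai et al. (1992). Folding is the reflection step of chessboard estimates (Fröhlich et al., 1978). The cancellation of histograms uses the subset-sum pigeonhole argument of Eisenbrand & Shmonin (2006). The halving argument in Section 7 is in the spirit of the isolation of monomials by Arvind et al. (2017).

## 5 Synthetic Graph Labeling

The limitation in Theorem 1 appears in a simple local task: output $1$ at the nodes that lie on a square, and $0$ elsewhere. The architecture of Herzig et al. represents this function exactly when it is given identifiers. The following bound holds for every choice of potentials, and hence for every training procedure.

**Corollary 1.** *Let $n=8N$. For every $L$-label model and output map, there is an $n$-node union of squares and octagons on which some maximizer mislabels at least $n/2-28L$ nodes.*

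*Proof.* We may assume $N>7L$. By Theorem 1 and Proposition 1, the model has maximizers on $G_{6L}$ and $G_{N-L}$ with the same histogram. They therefore output the same number of ones. The correct numbers of ones differ by $8(N-7L)=n-56L$, so one of the two maximizers makes at least half that many errors. ∎

With $o(n)$ labels, worst-case accuracy on this task is thus asymptotically no better than guessing.

## 6 Conclusion

A pairwise score with shared potentials sees a graph only through hashed matrices. We showed that maximizing such a score distinguishes all graphs only when the number of labels is linear in $n$. We also determined, up to a constant factor, the label bits needed to match the separating power of $T\ge6$ black-box layers.

Two gaps remain. We have not determined $L_{\rm sum}(n)$, which lies between order $\sqrt n$ and $n$, so Markström's growth rate is known only to lie between linear and quadratic. For fixed $T$, the exponent of $\log n$ in Theorem 3 lies between $(T-5)/2$ and $T$. Our lower bounds also rely on the potentials being pairwise, since a switch can change the counts of labeled two-edge paths. It would be interesting to know how many labels third-order potentials need.

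## 7 Supplementary Material

This section proves that $L_{\max}(z,z')\le5\ell^T$ for every $T$-separable pair, where $\ell=\log_2 2n\ge2$. Together with Theorem 1, this gives the upper bound in Theorem 3.

### 7.1 Theorem 3: A Small Decision Tree

Let $V$ be the disjoint union of the node sets of $z$ and $z'$. For $i\in V$ and $S\subseteq V$, let $d_\omega(i,S)$ count the nodes $j\in S\setminus\{i\}$ in the same input as $i$ for which $(i,j)$ has edge feature $\omega$.

A *split* divides one cell of a partition of $V$ into two, possibly empty, cells. It uses one of two tests:

- "Node $i$ has feature $\zeta$."
- "$d_\omega(i,S)\ge\theta$," where $\theta$ is an integer and $S$ is a union of current cells.

For $\nu:V\to\mathbb R$, write $\nu(A)=\sum_{i\in A}\nu(i)$. A *$t$-class* is the set of all nodes of $V$ with a given color $c_t$.

**Lemma 3.** *Suppose $\nu(C)\ne0$ for some $t$-class $C$. Starting from any partition of $V$, at most $5\ell^t-4$ splits produce a cell $A$ with $\nu(A)\neq0$.*

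*Proof.* We use induction on $t$. Call a set $A$ *live* if $\nu(A\cap C)\ne0$ for some $t$-class $C$. The starting partition has a live cell $A$. If $t=0$, one feature test cuts out $A\cap C$, and we are done.

Let $t\ge1$. If $\nu(A)\neq0$, we are again done. Otherwise there are distinct $t$-classes $C,C'$ with $\nu(A\cap C)\ne0$ and $\nu(A\cap C')\neq0$. We show how to produce a live cell of size at most $|A|/2$.

If $C$ and $C'$ have different node features, one feature test divides $A$ into two live cells. We keep the smaller.

Otherwise, they have different multisets of pairs (edge feature, neighbor's color $c_{t-1}$), because that multiset and the node feature determine $c_t$. So there are a feature $\omega$ and a $(t-1)$-class $B$ such that $d_\omega(\cdot,B)$ takes different constant values on $C$ and $C'$. Define

$$
w(i)=\nu(i)\left(\frac{\mathbb 1[i\in A\cap C]}{\nu(A\cap C)}-\frac{\mathbb 1[i\in A\cap C']}{\nu(A\cap C')}\right),\qquad \nu'(j)=\sum_i w(i)\,d_\omega(i,\{j\}).
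$$

Then $w(A)=0$ and $\nu'(B)\ne0$. Apply the induction hypothesis to $\nu'$. After at most $5\ell^{t-1}-4$ splits, some cell $S$ satisfies

$$
\sum_{i\in A}w(i)\,d_\omega(i,S)=\nu'(S)\ne0. \tag{5}
$$

These splits may have subdivided $A$. Consider the partition of $A$ into the pieces

$$
X=A'\cap\{i:d_\omega(i,S)=\theta\},
$$

where $A'\subseteq A$ is a current cell and $\theta$ is an integer. Such a piece contributes $\theta\,w(X)$ to (5), and $w(X)=0$ unless $X$ is live.

If at most one piece were live, then $w(A)=0$ would force $w(X)=0$ for every piece, contradicting (5). So at least two pieces are live, and one of them has size at most $|A|/2$. Two threshold splits make it a cell.

We repeat this step with the new live cell. A live cell is nonempty and $|V|=2n$, so the step runs at most $\ell$ times. The total number of splits is at most $\ell(5\ell^{t-1}-2)\le5\ell^t-4$. ∎

Apply Lemma 3 with $t=T$ to the one-cell partition, taking $\nu=1$ on $z$ and $\nu=-1$ on $z'$. Its hypothesis is exactly $T$-separability. We obtain at most $5\ell^T$ cells, one of which contains different numbers of nodes from the two inputs.

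### 7.2 Theorem 3: From the Tree to a Score

Use the final cells as labels. Every earlier cell, and every set $S$ used in a test, is a union of final cells. It thus corresponds to a set of labels, which we mark with a hat.

Suppose split $r$ divides $A$ into the nodes $A^+$ that pass its test and the nodes $A^-$ that fail. According to the type of the test, define

$$
s_r(z,y)=\sum_{i:\,y_i\in\widehat{A^+}}\Big(\mathbb 1[z_i=\zeta]-\tfrac12\Big)
$$

or

$$
s_r(z,y)=\sum_{i:\,y_i\in\widehat{A^+}}\Big(\sum_{j\ne i}\mathbb 1[z_{i,j}=\omega,\ y_j\in\widehat S]-\theta+\tfrac12\Big).
$$

Both scores have the form (1).

Call a labeling of either input *$r$-correct* if every node's label belongs to the cell that contains the node after $r$ splits. Every labeling is $0$-correct.

Consider the $(r-1)$-correct labelings. For these, $y_j\in\widehat S$ holds exactly when $j\in S$, and only nodes of $A$ can receive a label in $\widehat{A^+}$. The bracketed term is positive for nodes that pass the test and negative for those that fail. Hence the maximizers of $s_r$ among the $(r-1)$-correct labelings are exactly the $r$-correct ones.

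There are finitely many labelings. So for small enough $\varepsilon>0$, maximizing $\sum_r\varepsilon^rs_r$ maximizes $(s_1,s_2,\dots)$ lexicographically on both inputs. The unique maximizer then labels every node by its final cell. The two maximizers have different histograms, so Proposition 1 gives $P_L(z)\ne P_L(z')$ for some $L\le5\ell^T$. ∎
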